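\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand*{\tran}{^{\mathsf{T}}}

\title{\LARGE \bf Unique pointing consensus for generic leader--follower networks in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that measures only the bearings and the headings of its neighbors can check that its heading ray meets each of theirs, but not that it meets them all at the same point. This paper determines the undirected graphs on which these pairwise checks force a pointing consensus. We assume that the agents and the target are in generic position in three dimensions, that at least two leaders point at the target, and that no heading line passes through another agent. The pointing consensus is the only solution for every generic layout if and only if the graph, with its leaders joined, is rigid in the plane and the components of its rigidity matroid attach to the leaders by successive trees. The condition can be tested in polynomial time. If it fails, false solutions exist for an open set of layouts. If it holds, a randomized memoryless law reaches the pointing consensus with probability one from all initial headings, within given steering ranges that exclude the lines to other agents. On no other graph can this be done by a memoryless law that rests at every pointing consensus.
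\end{abstract}

\section{INTRODUCTION}
Cameras, antennas and telescopes that work together often have to look at one point. Since they are at different places, they should not agree on a common direction. Instead, their heading rays should be concurrent. This is the pointing consensus problem. Its difficulty is that concurrency depends on the agents' positions, which the agents may not know.

Existing solutions supply the missing information in different ways. In \cite{zhang,wu} the agents are collinear. Trinh, Zelazo, Tran and Ahn \cite{trinh18} allowed arbitrary positions in the plane, and gave each follower the angles that its heading should form with those of its neighbors. These set points are computed centrally from the positions and the target, and the convergence proof needs the cascade structure of an acyclic graph. They showed by example that all local constraints can hold without a common target. They also asked for a treatment of general graphs, and observed that it would require relative information on the positions. Later solutions estimate the target, either after a bearing-based localization of the network \cite{trinh20} or from known positions \cite{li}. Both need communication and auxiliary states.

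This paper asks on which graphs the headings can do the job without set points and without estimators. We work in three dimensions with at least two leaders, and the only relative information is the bearing of each neighbor. The constraint available on an edge is then that two rays meet. Firstly, we characterize the undirected graphs on which these constraints have the pointing consensus as their only solution, for generic positions and among headings whose lines avoid the other agents (Theorem~\ref{thm:1}). The statement is global, and it plays the role that the characterization of global rigidity \cite{connelly,jj} plays in network localization. The class of graphs lies strictly between the globally rigid and the rigid graphs of the plane. Among graphs with the minimum number of edges it contains only those with an acyclic two-parent ordering, so in that case a cascade structure is necessary. Secondly, we show that the same class is the exact domain of solvability for memoryless laws that rest at every pointing consensus and must converge from all initial headings in given steering ranges (Theorem~\ref{thm:2}).

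The pairwise constraint is the epipolar constraint of computer vision. It is known that the complete graph on at least four generic centers forces concurrency, and sparser sufficient families have been studied \cite{heyden,trager}. The closest work to ours is by Raz \cite{raz}, who related incidences of \emph{free} lines to planar rigidity. She proved that the configurations of $n$ distinct lines with a prescribed incidence graph have dimension $2n+3$ exactly when the graph is rigid. She also proved that, for globally rigid graphs, the generic configurations of that dimension are concurrent or coplanar. Hollering et al.\ \cite{hollering} determined the dimension of these varieties for all graphs, and characterized when they are irreducible. In our problem each line must pass through a prescribed point. This removes some nonconcurrent configurations and keeps others. The main work is to decide when one of them survives, with real and forward-pointing rays.

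Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} gives the graph condition, the control law and the proofs. Section~\ref{sec:4} contains examples, and Section~\ref{sec:5} concludes.

\subsection{Notations and Preliminaries}
Vectors are written in bold, and $\m{u}\wedge\m{v}=\det[\m{u}~\m{v}]$ for $\m{u},\m{v}\in\mb{C}^2$. Numbers are \emph{generic} if they are algebraically independent over $\mb{Q}$. Lines \emph{meet}, or are \emph{concurrent}, if they have a common point in projective space. Distinct lines that meet pairwise are concurrent or coplanar. The line with \emph{slope} $\m{d}_i\in\mb{C}^2$ and \emph{offset} $\m{u}_i\in\mb{C}^2$ is
\begin{equation}\label{eq:line}
\ell_i=\{(\m{u}_i+h\m{d}_i,\,h): h\in\mb{C}\},
\end{equation}
and we call $h$ the height. Two such lines meet if and only if
\begin{equation}\label{eq:meet}
(\m{u}_i-\m{u}_j)\wedge(\m{d}_i-\m{d}_j)=0 .
\end{equation}

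For an edge set $F$, let $V(F)$ be its vertex set, and let $K(S)$ be the complete edge set on $S$. For generic $\m{d}$, the equations \eqref{eq:meet} in the unknown $\m{u}$ define the \emph{rigidity matroid} of the plane. (Rotating each $\m{u}_i$ by $\pi/2$ gives the usual equations of an infinitesimal motion.) A graph on $S$, $|S|\ge2$, is \emph{rigid} if its rank is $2|S|-3$. Equivalently, its only solutions are the trivial ones $\m{u}_i=\m{y}-h\m{d}_i$. We use the following standard facts \cite{laman,jj,oxley}.
\begin{itemize}
\item An edge set is independent if and only if $|F|\le 2|V(F)|-3$ for each of its nonempty subsets $F$. A circuit $C$ therefore has $2|V(C)|-2$ edges and minimum degree exactly three. The graph $K_4$ is a circuit.
\item If $C,C'$ are circuits, $e'\in C\cap C'$ and $e\in C\setminus C'$, then some circuit in $(C\cup C')-e'$ contains $e$.
\item Being equal or lying in a common circuit is an equivalence relation on the edges of a graph. Its classes are the \emph{components} of the matroid. Each is rigid on its vertex set, and the rank is additive over components.
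\end{itemize}

\section{PROBLEM FORMULATION}\label{sec:2}
Consider agents $V=\{1,\dots,n\}$ at fixed positions $\m{p}_i\in\mb{R}^3$ and a target $\m{p}^*$. These $n+1$ distinct points form the \emph{layout}. Agent $i$ has a unit heading $\m{b}_i$, which defines the line $\ell_i=\m{p}_i+\mb{R}\m{b}_i$ and the ray $\m{p}_i+\mb{R}_{>0}\m{b}_i$. The desired headings and the bearings are
\[
\m{b}_i^*=\frac{\m{p}^*-\m{p}_i}{\|\m{p}^*-\m{p}_i\|},\qquad
\m{g}_{ij}=\frac{\m{p}_j-\m{p}_i}{\|\m{p}_j-\m{p}_i\|}.
\]
A \emph{pointing consensus} is a state in which all rays have a common point.

\subsection{The pointing consensus problem}
\begin{Assumption}\label{as:1}
The sensing graph $G=(V,E)$ is undirected. The agents in a set $L$ with $|L|\ge2$ are leaders, and $\m{b}_i=\m{b}_i^*$ for $i\in L$. Every other agent $i$ is a follower. It measures $\m{b}_i$, and $\m{g}_{ij},\m{b}_j$ for its neighbors $j\in\mc{N}_i$, in its own frame.
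\end{Assumption}

\begin{Assumption}\label{as:2}
The coordinates of the layout are generic.
\end{Assumption}

Almost every layout satisfies Assumption~\ref{as:2}. We call the headings an \emph{agreement} if the leaders point at $\m{p}^*$ and the rays of $i$ and $j$ intersect for every $ij\in E$. They are \emph{unobstructed} if $\m{p}_j\notin\ell_i$ for all $i\ne j$. An agreement other than $\m{b}^*$ is \emph{false}.

\begin{Remark}\label{rem:view}
No follower can tell an unobstructed agreement from a pointing consensus. Suppose that the ray of $j\in\mc{N}_i$ meets the ray of $i$ at $\m{p}_i+\lambda_j\m{b}_i$. Moving $j$ to $\m{p}_i+(\m{p}_j-\m{p}_i)/\lambda_j$ changes neither $\m{g}_{ij}$ nor $\m{b}_j$. After these moves, the rays of $i$ and of all its neighbors pass through $\m{p}_i+\m{b}_i$, and the remaining agents can be directed at that point.
\end{Remark}

\begin{Problem}\label{pr:1}
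Find all $(G,L)$ such that $\m{b}^*$ is the only unobstructed agreement for every generic layout.
\end{Problem}

In the control problem, obstruction is prevented by limiting the headings.

\begin{Assumption}\label{as:3}
Each follower $i$ is given a compact \emph{steering range} $\Omega_i$ in the unit sphere, to which $\m{b}_i$ is confined. It contains $\m{b}_i^*$ in its interior, and it contains no vector $\pm\m{g}_{ij}$, $j\in V\setminus\{i\}$.
\end{Assumption}

For example, $\Omega_i$ may be the sky above an elevation mask. It may also be the whole sphere with arbitrarily small discs around the vectors $\pm\m{g}_{ij}$ removed.

A \emph{memoryless law} chooses the next heading of each follower, possibly at random, from $\Omega_i$ and its current measurements. It may depend on $(G,L)$ but not on the layout. It is \emph{quiescent} if a follower keeps its heading whenever its measurements are those of a pointing consensus of some layout.

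\begin{Problem}\label{pr:2}
Given $(G,L)$, find a quiescent memoryless law under which $\m{b}(t)\to\m{b}^*$ with probability one, for all layouts, steering ranges and initial headings allowed by Assumptions~\ref{as:1}--\ref{as:3}.
\end{Problem}

\section{MAIN RESULTS}\label{sec:3}
\subsection{The graph condition}
Add two \emph{virtual leaders} $v,v'$, and put $L^+=L\cup\{v,v'\}$, $V^+=V\cup\{v,v'\}$ and $N=n+2$. Define
\[
G^+=(V^+,\;E\cup K(L^+)).
\]
This graph is rigid if and only if $(V,E\cup K(L))$ is. The virtual leaders ensure that $K(L^+)$ lies in a single component of the rigidity matroid. The vertex sets of the components of $G^+$ are its \emph{bodies}. An edge that lies in no circuit gives a body of size two. The body $B_0\supseteq L^+$ is the \emph{root}, and it is the only body that contains $v$ or $v'$.

For a nonempty family $\mc{F}$ of sets of size at least two, let $V(\mc{F})$ be their union, and let
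\begin{equation}\label{eq:phi}
\varphi(\mc{F})=2|V(\mc{F})|-3-\sum_{B\in\mc{F}}(2|B|-3).
\end{equation}
The family is \emph{tight} if $\varphi(\mc{F})=0$. An \emph{assembly} is a tight family whose nonempty subfamilies all have $\varphi\ge0$; its members are again called bodies. If $G^+$ is rigid, additivity of the rank shows that its bodies form an assembly $\mc{B}$ with $V(\mc{B})=V^+$.

Consider a chain of tight families
\begin{equation}\label{eq:chain}
\{B_0\}=\mc{F}_0\subsetneq\mc{F}_1\subsetneq\dots\subsetneq\mc{F}_m=\mc{B}
\end{equation}
that is maximal, so that no further tight family can be inserted. This is the analogue for bodies of the Assur decomposition of a linkage \cite{ssw}. The $s$-th \emph{step} of the chain is a bipartite graph. Its nodes are the new bodies $\mc{F}_s\setminus\mc{F}_{s-1}$ and the new agents $V(\mc{F}_s)\setminus V(\mc{F}_{s-1})$, and each body is joined to the new agents that it contains.

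\begin{Definition}
The pair $(G,L)$ is \emph{arboreal} if $G^+$ is rigid and has a maximal chain \eqref{eq:chain} in which no step contains a cycle.
\end{Definition}

\subsection{The proposed control law}
For each neighbor $j$, follower $i$ computes
\[
e_{ij}=\m{g}_{ij}\tran(\m{b}_i\times\m{b}_j),\quad
\sigma_{ij}=(\m{g}_{ij}\times\m{b}_j)\tran(\m{b}_i\times\m{b}_j).
\]
The lines meet if and only if $e_{ij}=e_{ji}=0$. If they cross at the single point $\m{p}_i+\lambda\m{b}_i$, then $\sigma_{ij}$ has the sign of $\lambda$. Fix $0<\eta\le1/(2n)$, and define
\begin{subequations}\label{eq:law}
\begin{align}
\rho_i&=\sum_{j\in\mc{N}_i}\big(|e_{ij}|+\max\{0,-\sigma_{ij}\}\big),\\
\tilde{\m{b}}_i&=\m{b}_i-\eta(\m{I}_3-\m{b}_i\m{b}_i\tran)\sum_{j\in\mc{N}_i}e_{ij}\,(\m{b}_j\times\m{g}_{ij}).
\end{align}
\end{subequations}
At each time $t=0,1,\dots$, the followers act simultaneously and independently. With probability $\rho_i/(1+\rho_i)$, follower $i$ \emph{redraws} its heading uniformly from $\Omega_i$. Otherwise it takes the gradient step to $\tilde{\m{b}}_i/\|\tilde{\m{b}}_i\|$ if this vector is in $\Omega_i$, and keeps its heading if not.

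The law \eqref{eq:law} is memoryless and quiescent. It commutes with rotations, so it needs no common frame. Randomization has been used before to obtain global synchronization on the circle \cite{sarlette}, and redrawing by unsatisfied agents is the idea behind the constraint solver of \cite{duffy}.

\subsection{Analysis}
The analysis has three parts. We first prove uniqueness for arboreal graphs. We then construct false agreements for all other graphs. Finally, we state the two theorems and prove the convergence of \eqref{eq:law}.

A \emph{joint} of a family is an agent that lies in at least two of its bodies. A \emph{triangle} consists of three bodies that pairwise share three distinct agents.

\begin{Lemma}\label{lem:count}
The following hold in an assembly.

(i) Two bodies share at most one agent. Triangles are tight. The intersection of two tight families with a common body is tight.

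(ii) \emph{Merging} a tight family $\mc{F}$ into the single body $V(\mc{F})$ gives an assembly.

(iii) Let $F$ be a nonempty union of independent sets $F_B\subseteq K(B)$. Then $F$ is independent. If $|F|=2|V(F)|-3$, then the bodies with $F_B\neq\emptyset$ form a tight family whose joints all lie in $V(F)$.

(iv) Let $\mc{F}$ be tight. Then $\bigcup_{B\in\mc{F}}K(B)$ is rigid. If $|\mc{F}|\ge2$ and $T$ is the set of joints of $\mc{F}$, then $|B\cap T|\ge2$ for $B\in\mc{F}$, and $\sum_{B\in\mc{F}}(2|B\cap T|-3)=2|T|-3$.
\end{Lemma}

\begin{proof}
(i) We have $\varphi(\{B,B'\})=3-2|B\cap B'|$, and the claim on triangles is a direct count. The last claim holds because $\varphi$ is submodular and nonnegative on the families containing a given body.

(ii) Replacing the merged body by the members of $\mc{F}$ does not change $\varphi$.

(iii) Let $\mc{G}$ consist of the bodies with $F_B\ne\emptyset$, let $U=V(F)$, and let $n_i$ be the number of bodies of $\mc{G}$ containing $i$. Then
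\begin{align*}
|F|&\le\sum_{B\in\mc{G}}(2|B\cap U|-3)\\
&=2|U|-3-\varphi(\mc{G})-2\sum_{i\in V(\mc{G})\setminus U}(n_i-1).
\end{align*}
The same bound applies to every nonempty subset of $F$, and both claims follow.

(iv) Rigidity follows from (iii) by taking a basis of each $K(B)$. Further, $0\le\varphi(\mc{F}\setminus\{B\})=2|B\cap T|-3$. Deleting agents that are not joints does not change \eqref{eq:phi}, which gives the sum.
\end{proof}

A \emph{motion} of a family $\mc{F}$ at slopes $\m{d}$ consists of points $\m{x}_B=(\m{y}_B,h_B)$ and offsets $\m{u}_i$ such that
\begin{equation}\label{eq:motion}
\m{u}_i=\m{y}_B-h_B\m{d}_i\qquad(i\in B\in\mc{F}).
\end{equation}
This says that the lines \eqref{eq:line} of each body $B$ pass through $\m{x}_B$. When the slopes are distinct, the points and the offsets determine each other. By Lemma~\ref{lem:count}(iv), in every motion of a tight family at generic slopes, all the points $\m{x}_B$ are equal.

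Next, let $(\ell_i)_{i\in W}$ be distinct complex lines. Let $\Gamma$ be the graph of the pairs that meet. For $S\subseteq W$, let $\tau(S)$ be the transcendence degree over $\mb{Q}$ of the field of definition of $(\ell_i)_{i\in S}$. We use the following fact.

\smallskip
\noindent(T) \emph{The lines that meet $k\le3$ given distinct lines form a variety of dimension at most $4-k$, unless $k=3$ and the given lines meet pairwise. In that case the dimension is at most two.}
\smallskip

For $k=3$, note that the transversals of two skew lines form an irreducible surface, and no third line meets all of them.

Call the configuration \emph{saturated} if $\Gamma$ is rigid and $\tau(W)\ge2|W|+3$. The next two lemmas are variants of \cite[Theorems 4 and 10]{raz}, and the first is proved by the induction used there.

\begin{Lemma}\label{lem:dim}
If $|S|\ge2$ and $\Gamma[S]$ is rigid, then $\tau(S)\le2|S|+3$. In a saturated configuration, $\tau(S)\ge2|S|+3$ for every $S$ with $|S|\ge2$.
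\end{Lemma}

\begin{proof}
Let $|S|\ge2$, and let $F\subseteq\Gamma$ be independent in the rigidity matroid contracted by $K(S)$. We show by induction on $|W\setminus S|$ that
\begin{equation}\label{eq:rel}
\tau(W)-\tau(S)\le4|W\setminus S|-|F|.
\end{equation}
The case $W=S$ is trivial. Otherwise $|F|\le2|W\setminus S|$, with strict inequality if no edge of $F$ has an end in $S$. Hence some $i\notin S$ has degree $k\le3$ in $F$. Let $F_0$ be $F$ without the edges at $i$. Outside the exceptional case of (T), apply the induction hypothesis to $W-i$ and $F_0$.

In the exceptional case, the three neighbors of $i$ are pairwise adjacent in $\Gamma$. Since $K_4$ is a circuit and $F$ is independent, one edge $e$ between them is not spanned by $K(S)\cup F_0$. Apply the hypothesis to $F_0+e$, which has $|F|-2$ edges. The line $\ell_i$ adds at most two to $\tau$, so \eqref{eq:rel} follows.

If $\Gamma$ is rigid, we can take $|F|=2|W\setminus S|$, so $\tau(W)-\tau(S)\le2|W\setminus S|$. This proves the second claim. For the first, apply the same inequality inside $\Gamma[S]$ to the two ends of an edge, for which $\tau\le7$.
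\end{proof}

\begin{Lemma}\label{lem:K4}
In a saturated configuration, any two edges of a circuit $C\subseteq\Gamma$ are linked by a sequence of copies of $K_4$ in $\Gamma$, in which consecutive copies share an edge. If no four of the lines are coplanar, the lines of $V(C)$ are concurrent.
\end{Lemma}

\begin{proof}
We use induction on $|V(C)|$. Let $i$ have degree three in $C$. Then $C-i$ is rigid, so $\tau(V(C))-\tau(V(C)-i)\ge2$ by Lemma~\ref{lem:dim}. By (T), $i$ and its three neighbors span a copy $Q$ of $K_4$ in $\Gamma$.

Let $e\in C\setminus Q$, and let $e'$ be an edge of $C$ at $i$. Some circuit $C'\subseteq(C\cup Q)-e'$ contains $e$. It avoids $i$, which has only two edges left. It contains an edge of $Q$, because $C-i$ is independent. By induction, $e$ is linked to $Q$. This proves the first claim.

If no four lines are coplanar, each copy of $K_4$ is concurrent, and copies that share an edge have the same common point.
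\end{proof}

\begin{Lemma}\label{lem:suff}
Let $(G,L)$ be arboreal, and let Assumptions~\ref{as:1}--\ref{as:2} hold. If the headings are unobstructed and $e_{ij}=0$ for all $ij\in E$, then every line $\ell_i$ contains $\m{p}^*$.
\end{Lemma}

\begin{proof}
Give the virtual leaders positions that are generic over all the other data, and direct them at $\m{p}^*$. The headings remain unobstructed, so the $N$ lines are distinct. Also $\Gamma\supseteq G^+$ is rigid. The lines determine $\m{p}^*$, and each $\m{p}_i$ lies on $\ell_i$. Hence $3N+3\le\tau(V^+)+N$, and the configuration is saturated. No four lines are coplanar, since no four positions are. By Lemma~\ref{lem:K4}, the lines of each body are concurrent. Those of $B_0$ contain $\m{p}^*$.

Move $\m{p}^*$ to the origin, and write $\m{p}_i=r_i(\m{q}_i,1)$. The vectors $\m{q}_i$ are generic. Let $\pi_i(\m{y},h)=\m{y}-h\m{q}_i$. This map has kernel $\mb{R}\m{p}_i$, so $\ell_i$ contains the origin if and only if $\pi_i(\m{b}_i)=\m{0}$. Suppose that this holds on $V(\mc{F}_{s-1})$.

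For a new body $B$ of step $s$, let $(\m{w}_B,w_B^0)\in\mb{R}^4$ be homogeneous coordinates of its common point. For each $i\in B$,
\[
(\m{w}_B,w_B^0)=\alpha_{iB}(\m{p}_i,1)+\lambda_{iB}(\m{b}_i,0).
\]
Here $\lambda_{iB}\ne0$, since $\m{p}_i$ lies on no other line. Thus $\pi_i(\m{w}_B)=\lambda_{iB}\pi_i(\m{b}_i)$.

Because the step has no cycle, there are nonzero scalars $\mu_B,\nu_i$ with $\mu_B\lambda_{iB}=\nu_i$ on all of its edges. Put $\m{x}_B=\mu_B\m{w}_B$ for the new bodies and $\m{u}_i=\nu_i\pi_i(\m{b}_i)$ for the new agents. Set the points and offsets of $\mc{F}_{s-1}$ to zero. This is a motion of the tight family $\mc{F}_s$ at the generic slopes $\m{q}$, so it vanishes. Hence $\pi_i(\m{b}_i)=\m{0}$ on $V(\mc{F}_s)$, and the lemma follows by induction on $s$.
\end{proof}

We turn to the converse. False agreements will be found near layouts at which the linearized constraints are singular. We must show that they branch off into an open set of layouts, instead of existing only at the singular ones. This is where a cycle is used.

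Suppose that $G^+$ is rigid and that step $s$ of some maximal chain contains a cycle. We may merge tight families, since a motion of the merged assembly still satisfies \eqref{eq:meet} on every edge of $G^+$. Merge $\mc{F}_{s-1}$ into the root, still called $B_0$, and let $\mc{A}$ be the resulting image of $\mc{F}_s$. Then:

\smallskip
\noindent(M) \emph{The only tight subfamilies of $\mc{A}$ containing $B_0$ are $\{B_0\}$ and $\mc{A}$.}
\smallskip

Fix a cycle $Z$ of the step. Suppose that a tight family $\mc{G}\subseteq\mc{A}$ with $|\mc{G}|\ge2$ omits a body $B$ of $Z$. By (M), $B_0\notin\mc{G}$. Merge $\mc{G}$. Property (M) persists. The path $Z-B$ becomes a walk that avoids $B$ and joins two agents of $B$, so there is still a cycle, which we take as the new $Z$.

This process ends. At the end, every tight subfamily of $\mc{A}$ with at least two bodies contains all the bodies of $Z$. Their intersection $\mc{H}$ is tight by Lemma~\ref{lem:count}(i). Thus:

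\smallskip
\noindent(H) \emph{$\mc{H}$ contains the bodies of $Z$, and it is contained in every tight subfamily of $\mc{A}$ with at least two bodies.}
\smallskip

We keep the name $\mc{B}$ for the whole merged assembly. Let $T$ be the set of joints of $\mc{H}$. The cycle $Z$ has at least three bodies and three agents, and its agents lie in $T\setminus B_0$.

The conditions for a motion of $\mc{H}$ are $\m{x}_B-\m{x}_{B'}\in\mb{C}(\m{d}_i,1)$ for $i\in B\cap B'$. A joint in $n_i$ bodies of $\mc{H}$ gives $2(n_i-1)$ linear equations, and the total is $3|\mc{H}|-3$ by tightness. Setting one point to zero gives a square system. Its determinant $D$ is a nonzero polynomial in $\m{d}_T=(\m{d}_i)_{i\in T}$. It is a pure condition in the sense of White and Whiteley \cite{ww}.

The polynomial $D$ involves every $\m{d}_i$, $i\in T$. To see this, replace $(\m{d}_i,1)$ by an arbitrary point of $\mb{P}^2$. The equations at $i$ take values in $n_i-1$ copies of the quotient bundle $\mb{C}^3/\mc{O}(-1)$, whose determinant is $\mc{O}(1)$. So the determinant of the system is homogeneous of degree $n_i-1\ge1$ in the $i$-th point. Its zero set is invariant under the simultaneous action of $\mathrm{GL}_3$. It is therefore not divisible by the third coordinate of that point, and $D$ has degree $n_i-1$ in $\m{d}_i$.

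Let $f$ be an irreducible factor of $D$ over $\overline{\mb{Q}}$, and let $\Sigma=\{f=0\}\subset\mb{C}^{2N}$. Let $\m{d}$ be a generic point of $\Sigma$, so that its transcendence degree is $2N-1$. Take a generic element of the vector space of motions of $\mc{B}$ at $\m{d}$. In the next three lemmas, $\m{x}_B$ and $\ell_i$ are the points and lines of this motion.

\begin{Lemma}\label{lem:sing}
The space of motions of $\mc{B}$ at $\m{d}$ has dimension four. The lines have distinct slopes, no four are coplanar, and they form a saturated configuration. Moreover:

(i) two lines of $V(\mc{A})$ meet only if their agents share a body of $\mc{A}$;

(ii) two bodies of $\mc{A}$ that share an agent have different points;

(iii) no line of $V(\mc{A})\setminus B_0$ contains $\m{x}_{B_0}$.
\end{Lemma}

\begin{proof}
Equality of two slopes and collinearity of four slopes are conditions of codimension two, so they fail at $\m{d}$. Coplanar lines have collinear slopes, so no four lines are coplanar.

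The $3|\mc{B}|-3$ equations for $\mc{B}$ can be chosen to include those for $\mc{H}$, which are dependent at $\m{d}$. So the space of motions has a dimension $\kappa\ge4$, and $\tau(V^+)=2N-1+\kappa$. The graph $\Gamma$ is rigid by Lemma~\ref{lem:count}(iv). By Lemma~\ref{lem:dim}, $\kappa=4$ and the configuration is saturated.

If the lines of $T$ were concurrent, they would be determined by $\m{d}_T$ and one point. Then $\tau(T)\le(2|T|-1)+3$, contrary to Lemma~\ref{lem:dim}. By (H), we obtain:

\smallskip
\noindent($*$) \emph{In a tight subfamily of $\mc{A}$ with at least two bodies, the points are not all equal.}
\smallskip

(i) Suppose that $\ell_i$ meets $\ell_j$, where $i,j$ share no body of $\mc{A}$. Let $F$ be a union of bases of the sets $K(B)$, $B\in\mc{A}$. Then $F+ij$ contains a circuit $C$ through $ij$, and its lines are concurrent by Lemma~\ref{lem:K4}. By Lemma~\ref{lem:count}(iii), the bodies that contain an edge of $C-ij$ form a tight family. It has at least two members, and all have the same point. This contradicts ($*$).

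(ii) Suppose that $B\cap B'=\{i\}$ and $\m{x}_B=\m{x}_{B'}$. Take $j\in B-i$ and $k\in B'-i$. By (i), they share a third body, which has the same point. This triangle contradicts ($*$).

(iii) Such a line would meet $\ell_v$, and $v$ lies only in $B_0$. This contradicts (i).
\end{proof}

For a subfamily $\mc{F}$ of $\mc{B}$ and a set $W$ of agents, put
\[
r(W)=\sum_{B\in\mc{F}}\max\{0,\,2|B\cap W|-3\}.
\]
The \emph{load} of $i\in W$ is $r(W)-r(W-i)$. A body containing $i$ contributes $0$, $1$ or $2$ to the load according as it contains no, one, or more than one other agent of $W$. Each body contributes to the sum of all loads at most twice its term in $r(W)$. By Lemma~\ref{lem:count}(iii), $r(W)\le2|W|-3$ for $|W|\ge2$. So every nonempty $W$ has an agent of load at most three.

\begin{Lemma}\label{lem:param}
The polynomial $f$ involves $\m{d}_i$ for every $i\in T$. The hypersurface $\Sigma$ is the closure of the image of a rational map, with rational coefficients, from an affine space.
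\end{Lemma}

\begin{proof}
Take $\mc{F}=\mc{H}$. Order $T$ so that each agent has load $k\le3$ in the set formed by itself and its predecessors. We express its line $\ell_i$ rationally in the earlier lines and $4-k$ new parameters.

If a body contains $i$ and at least two predecessors, its point is the intersection of two earlier lines. If it contains exactly one predecessor, its point is determined by that line and one parameter, its height. By Lemma~\ref{lem:sing}(ii), the points of different bodies containing $i$ are different. The parameters are as follows.
\begin{itemize}
\item No contributing body: the slope and offset of $\ell_i$.
\item One contributing body: the slope, and the height of the point if it is needed.
\item Two contributing bodies: the heights that are needed. The line joins the two points.
\item Three contributing bodies, with predecessors $a,b,c$: the height of $\ell_i\cap\ell_a$.
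\end{itemize}
In the last case, $\ell_b$ and $\ell_c$ are skew. Otherwise, by Lemma~\ref{lem:sing}(i), the bodies containing $ib$, $ic$ and $bc$ would form a triangle. It would omit the body of $\mc{H}$ containing $ia$, contrary to (H). Hence $\ell_i$ is the intersection of the two planes spanned by the point $\ell_i\cap\ell_a$ with $\ell_b$ and with $\ell_c$.

The total number of parameters is $4|T|-r(T)=2|T|+3$. They are algebraically independent, since $\tau(T)\ge2|T|+3$. The formulas depend only on $\mc{H}$ and the ordering. Thus $\m{d}_T$ is a generic point of the image of a rational map that does not depend on $f$. It is also a generic point of $\{f=0\}$. So $D$ has only one irreducible factor up to a scalar, and this factor involves every $\m{d}_i$, $i\in T$. Adding the slopes outside $T$ as free parameters gives the required map.
\end{proof}

\begin{Lemma}\label{lem:flat}
If $j,k$ are consecutive agents of $Z$, then the plane of $\ell_j$ and $\ell_k$ does not contain $\m{x}_{B_0}$.
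\end{Lemma}

\begin{proof}
Suppose that this plane $\Pi$ contains $\m{x}_{B_0}$. We delete one line and add another, so as to obtain a new saturated configuration.

\emph{Deleting a line.} Let $U$ be the set of joints of $\mc{A}$. Take loads in $U\cup\{v,v'\}$ with $\mc{F}=\mc{A}$, and put $s_0=|B_0\cap U|\ge2$. By Lemma~\ref{lem:count}(iv), the loads of the agents of $U$ sum to at most
\[
2s_0+2\big[(2|U|-3)-(2s_0-3)\big]\le4|U|-4 .
\]
Each of these loads is at least three. This is clear for joints in $B_0$. A joint outside $B_0$ with load two would lie in exactly two bodies, each with exactly one other joint. Deleting these two bodies would leave a tight family containing $B_0$. By (M), $\mc{A}$ would then have only two bodies besides $B_0$, which is too few for $Z$.

So at least four joints have load three. Choose such a joint $i\notin\{j,k\}$, and let $W=(U-i)\cup\{v,v'\}$. There are two cases. Either $\ell_i$ passes through the intersection of two lines of $W$ and meets a third line elsewhere, or it meets three lines of $W$ at three different points. In the second case those lines do not meet pairwise, since no four lines are coplanar. In both cases $\ell_i$ adds at most one to $\tau(W)$. Lemma~\ref{lem:dim} gives
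\[
\tau(W)\ge2|W|+4 .
\]
Let $F$ be a union of bases of the sets $K(B\cap W)$, $B\in\mc{A}$. It is independent, with $r(W)=2|W|-4$ edges.

\emph{Adding a line.} Let $\ell_a$ be a line in $\Pi$ through $\m{x}_{B_0}$, generic in this pencil over the field of the original lines. It meets $\ell_v,\ell_{v'},\ell_j,\ell_k$, and $\tau(W+a)\ge2|W+a|+3$.

The set $F'=F\cup\{av,av',aj\}$ is independent. Indeed, a circuit in it would contain all three edges at $a$. Deleting $a$ would leave a set $F''\subseteq F$ that covers $v$ and $j$ and has $2|V(F'')|-3$ edges. By Lemma~\ref{lem:count}(iii) and (M), its bodies would be all of $\mc{A}$, and the joint $i$ would lie in $V(F'')\subseteq W$. This is false.

Thus $F'$ is rigid on $W+a$, and these lines form a saturated configuration. The set $F'+ak$ contains a circuit through $ak$. As $a$ has degree at least three in it, the circuit also contains $av$ or $av'$. Both lines of the latter edge contain $\m{x}_{B_0}$, whereas $\ell_k$ does not.

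By Lemma~\ref{lem:K4}, some copy of $K_4$ therefore has two lines through $\m{x}_{B_0}$ and one line that misses it. Its lines are coplanar, so they include $\ell_a$. Their plane is spanned by original lines and contains the generic line $\ell_a$, so it is $\Pi$. Hence $\Pi$ contains an original line $\ell_g$, $g\in W$, through $\m{x}_{B_0}$. By Lemma~\ref{lem:sing}(iii), $g\in B_0$.

The slopes $\m{d}_g,\m{d}_j,\m{d}_k$ are then collinear, so $f$ divides their collinearity determinant. Lemma~\ref{lem:param} gives $T\subseteq\{g,j,k\}$. But $T$ contains at least three agents outside $B_0$, a contradiction.
\end{proof}

The motions at $\m{d}$ with $\m{x}_{B_0}=\m{0}$ form a line. By Cramer's rule, there are polynomial vectors $\m{x}_B(\cdot),\m{u}_i(\cdot)$ with rational coefficients that give such a motion at every point of $\Sigma$, and a nonzero one at $\m{d}$. At $\m{d}$ it differs from the motion above by a translation and a scaling, so Lemmas~\ref{lem:sing}(i)--(iii) and \ref{lem:flat} apply to it. For $\m{z}\in\mb{C}^N$, write $\m{z}\circ\m{u}=(z_i\m{u}_i)_{i\in V^+}$.

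\begin{Lemma}\label{lem:branch}
The function $f(\m{d}'+\m{z}\circ\m{u}(\m{d}'))$ does not vanish identically for $(\m{d}',\m{z})\in\Sigma\times\mb{C}^N$.
\end{Lemma}

\begin{proof}
Suppose that it does. Write $\m{u}_i=\m{u}_i(\m{d})$, take $\m{z}$ small, and put $\m{q}=\m{d}+\m{z}\circ\m{u}\in\Sigma$. Let $\nabla_i$ be the gradient with respect to the $i$-th slope. Differentiating the identity in $z_i$, at $(\m{d},\m{z})$ and at $(\m{q},\m{0})$, gives
\[
\nabla_if(\m{q})\tran\m{u}_i=0,\qquad\nabla_if(\m{q})\tran\m{u}_i(\m{q})=0 .
\]
Let $i$ be an agent of $Z$. Then $\m{u}_i\neq\m{0}$ by Lemma~\ref{lem:sing}(iii). Also $\nabla_if(\m{d})\ne\m{0}$, because $f$ involves $\m{d}_i$ and cannot divide a nonzero partial derivative of itself. For small $\m{z}$, it follows that $\m{u}_i(\m{q})=c_i\m{u}_i$ with $c_i\neq0$.

Let $j,k$ be consecutive agents of $Z$, joined through the body $B$. Then $\m{u}_j-\m{u}_k=-h_B(\m{d}_j-\m{d}_k)$. Put
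\[
\beta=(\m{d}_j-\m{d}_k)\wedge\m{u}_j=(\m{d}_j-\m{d}_k)\wedge\m{u}_k ,
\]
so that $\m{u}_j\wedge\m{u}_k=-h_B\beta$. The plane of $\ell_j,\ell_k$ contains the origin exactly when $\beta=0$. Hence $\beta\ne0$ by Lemma~\ref{lem:flat}. Equation \eqref{eq:meet} for the motion at $\m{q}$ reads
\begin{align}
0&=(\m{q}_j-\m{q}_k)\wedge(c_j\m{u}_j-c_k\m{u}_k)\nonumber\\
&=\beta\big[c_j(1-h_Bz_k)-c_k(1-h_Bz_j)\big].\label{eq:gain}
\end{align}

Now let $z_j\ne0$ for one agent $j$ of $Z$, and let all other entries of $\m{z}$ be zero. Applying \eqref{eq:gain} along the rest of the cycle shows that all its other agents have a common value $c_i=c$. For the two bodies $B,B'$ of $Z$ at $j$, it then gives
\[
c(1-h_Bz_j)=c_j=c(1-h_{B'}z_j).
\]
So $\m{x}_B$ and $\m{x}_{B'}$ lie on $\ell_j$ at the same height, and they are equal. This contradicts Lemma~\ref{lem:sing}(ii).
\end{proof}

\begin{Lemma}\label{lem:false}
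Suppose that $G^+$ is not rigid, or that a step of some maximal chain contains a cycle. For every $\epsilon>0$ there is a nonempty open set of layouts, each of which has an unobstructed false agreement with $\max_i\|\m{b}_i-\m{b}_i^*\|<\epsilon$.
\end{Lemma}

\begin{proof}
In the case of a cycle, use $\Sigma$ and $\m{u}(\cdot)$ as above. If $G^+$ is not rigid, put $\Sigma=\mb{C}^{2N}$. The equations \eqref{eq:meet} for $G^+$ then have a nontrivial solution at generic slopes. Since $K(L^+)$ is rigid, we may subtract a trivial solution to make it zero on $L^+$. Clearing denominators, we choose such a solution $\m{u}(\cdot)$ polynomial over $\mb{Q}$.

In both cases, $\m{u}(\cdot)$ is not identically zero on $\Sigma$, vanishes on $L^+$, and satisfies \eqref{eq:meet} on $E$. Let $\m{d}$ now vary over $\Sigma$, and consider
\[
\Psi(\m{d},s,\m{z})=\big(\m{d}+s\,\m{z}\circ\m{u}(\m{d}),\;\m{z}\big)
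\]
on $\Sigma\times\mb{C}\times\mb{C}^N$. The closure of its image is irreducible and contains $\Sigma\times\mb{C}^N$. In the case of a cycle, it strictly contains this hypersurface by Lemma~\ref{lem:branch}. So in both cases the closure is $\mb{C}^{3N}$.

Parametrize $\Sigma$ rationally over $\mb{Q}$, using Lemma~\ref{lem:param} in the case of a cycle. In these parameters, the Jacobian of $\Psi$ has rank $3N$ outside a proper algebraic subset. We can therefore fix real parameters and $\m{z}\in\mb{R}^N_{>0}$ such that the slopes are distinct, $\m{u}=\m{u}(\m{d})\ne\m{0}$, and the rank is $3N$ for all small $s\ne0$. Set $\m{p}^*=\m{0}$ and
\[
\m{p}_i=\frac{(\m{d}_i+sz_i\m{u}_i,\,1)}{z_i},\qquad
\m{b}_i=-\frac{(\m{d}_i,1)}{\|(\m{d}_i,1)\|}.
\]
The line of agent $i$ has slope $\m{d}_i$ and offset $s\m{u}_i$. The agent is at height $1/z_i$ and points downward. The leaders point at the origin, and some follower does not. Neighboring lines meet. Any two lines that meet do so at a height of absolute value $|s|\,\|\m{u}_i-\m{u}_j\|/\|\m{d}_i-\m{d}_j\|$. For small $s$, this is below every agent. So the headings are an unobstructed false agreement, and $\|\m{b}_i-\m{b}_i^*\|=O(s)$.

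Fix a small $s\neq0$. These properties persist for nearby parameters, and $\Psi$ is a submersion there. The resulting positions thus fill an open subset of $\mb{R}^{3N}$. Discarding the virtual leaders and applying translations gives an open set of layouts.
\end{proof}

Together, these lemmas answer Problem~\ref{pr:1}.

\begin{theorem}\label{thm:1}
Under Assumption~\ref{as:1}, $\m{b}^*$ is the only unobstructed agreement for every generic layout if and only if $(G,L)$ is arboreal. If $(G,L)$ is not arboreal, unobstructed false agreements exist on a nonempty open set of layouts. Whether $(G,L)$ is arboreal can be decided in polynomial time.
\end{theorem}

\begin{proof}
Let $(G,L)$ be arboreal. By Lemma~\ref{lem:suff}, all lines of an unobstructed agreement contain $\m{p}^*$. Each follower has a neighbor, and their rays can meet only at $\m{p}^*$. So $\m{b}=\m{b}^*$. If $(G,L)$ is not arboreal, apply Lemma~\ref{lem:false}, and note that every nonempty open set contains generic layouts.

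The same two lemmas show that, for an arboreal pair, \emph{no} maximal chain has a step with a cycle. It therefore suffices to inspect one chain. The rank and the components of the rigidity matroid can be computed in polynomial time \cite{bj}. Given a tight family $\mc{F}_{s-1}$ and a body $B$ outside it, the smallest tight family containing both is the smallest minimizer of the submodular function $\varphi$ among the families containing both. It can be found in polynomial time \cite{schrijver}. Choosing $B$ so that this family is as small as possible gives $\mc{F}_s$.
\end{proof}

The same condition decides Problem~\ref{pr:2}.

\begin{theorem}\label{thm:2}
Problem~\ref{pr:2} is solvable if and only if $(G,L)$ is arboreal. In that case, under Assumptions~\ref{as:1}--\ref{as:3}, the law \eqref{eq:law} gives $\m{b}(t)\to\m{b}^*$ with probability one from all initial headings $\m{b}_i(0)\in\Omega_i$.
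\end{theorem}

\begin{proof}
If $(G,L)$ is not arboreal, take a generic layout with an unobstructed false agreement $\m{b}$. Let $\Omega_i$ be the union of two small closed discs around $\m{b}_i$ and $\m{b}_i^*$. By Remark~\ref{rem:view}, a quiescent law started at $\m{b}$ never moves.

Now let $(G,L)$ be arboreal. The connected components of $G-L$ evolve separately, so consider one of them. Headings in the steering ranges are unobstructed. Suppose that $\rho_i=0$ throughout the component. Give all other followers their desired headings and apply Lemma~\ref{lem:suff}. All lines contain $\m{p}^*$, and $\sigma_{ij}\ge0$ forces $\m{b}_i=\m{b}_i^*$. Thus the functions $\rho_i$ vanish simultaneously only at $\m{b}^*$.

\emph{Local convergence.} Let $\m{J}$ be the Jacobian of $(e_{ij})$ with respect to the followers' headings at $\m{b}^*$. Put $\m{p}^*=\m{0}$ and $\m{p}_i=r_i(\m{q}_i,1)$. The offset $\m{u}_i$ of $\ell_i$ is a local coordinate for $\m{b}_i$, and the slope is $\m{q}_i-\m{u}_i/r_i$. Up to a nonvanishing factor, $e_{ij}$ equals
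\[
(\m{u}_i-\m{u}_j)\wedge(\m{q}_i-\m{q}_j)+O(\|\m{u}\|^2).
\]
Since $G^+$ is rigid and the leaders' offsets are zero, $\m{J}$ is injective. The two blocks in each row of $\m{J}$ have norm at most one, so $\|\m{J}\|^2\le2(n-1)$. The gradient step has linearization $\m{I}-\eta\m{J}\tran\m{J}$, whose eigenvalues lie in $(0,1)$.

Hence, on a small ball $\mc{U}$ around $\m{b}^*$, the gradient step contracts the distance to $\m{b}^*$ by a fixed factor less than one. Each $\rho_i$ is at most a constant times that distance. Summing a geometric series and shrinking $\mc{U}$, we find that from any state in $\mc{U}$, with probability at least $1/2$, no redraw ever occurs. On this event the headings converge to $\m{b}^*$.

\emph{Reaching $\mc{U}$.} Call a follower \emph{active} if $\rho_i\ge\delta$. By compactness, for small $\delta>0$ some follower is active at every state outside $\mc{U}$. With probability at least $(\delta/(1+\delta))^n$, all active followers redraw. Condition on this event.

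For an active $i$ and $j\in\mc{N}_i$, the new $\m{b}_i$ is uniform on $\Omega_i$ and independent of the new $\m{b}_j$. We have $e_{ij}=\m{b}_i\tran(\m{b}_j\times\m{g}_{ij})$, and $\|\m{b}_j\times\m{g}_{ij}\|$ is bounded away from zero by Assumptions~\ref{as:2}--\ref{as:3}. So the new value satisfies $|e_{ij}|<\delta$ with probability $O(\delta)$, uniformly in the state. For small $\delta$, with probability at least $1/2$ this occurs on no such edge. Then all active followers remain active, and the followers adjacent to them become active.

Thus, with probability bounded away from zero, the whole component is active within $n$ steps and then redraws into $\mc{U}$. Consequently, the probability of convergence has a positive lower bound that is independent of the current state. By L\'evy's zero--one law, the conditional probability of convergence given the past tends almost surely to the indicator of that event. The indicator is therefore one almost surely.
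\end{proof}

\subsection{Discussions}
\textbf{The shape of a step}: A step without a cycle is a cubic tree of bodies. To see this, note that $\varphi(\mc{F}_{s-1}\cup\mc{G})$ is additive over the connected parts of a family $\mc{G}$ of new bodies. So the step is connected, by maximality of the chain. By Lemma~\ref{lem:count}(i)--(ii), each new body contains at most one old agent. Give it weight $-1$ if it contains one, and $+1$ otherwise. For connected $\mc{G}$, counting the edges of the tree shows that $\varphi(\mc{F}_{s-1}\cup\mc{G})$ equals $2$ plus the weight of $\mc{G}$. Hence the step has weight $-2$, and each proper connected subfamily has weight at least $-1$.

Every branch at a new joint, and its complement, must then have weight exactly $-1$. It follows that each new joint lies in exactly two new bodies. A body containing an old agent has one new joint, and every other body has three.

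\begin{Corollary}
(i) An arboreal pair has at least $2(n-|L|)$ edges incident to followers. A pair with exactly that many is arboreal if and only if the followers can be ordered so that each has exactly two neighbors among the leaders and the earlier followers.

(ii) If $(V,E\cup K(L))$ is $3$-connected and remains rigid after deleting any edge, then $(G,L)$ is arboreal. In particular, this holds if that graph is $6$-connected.
\end{Corollary}

\begin{proof}
(i) The bound follows from the rank of $G^+$. If equality holds and $G^+$ is rigid, the bodies are $L^+$ and single edges. An edge cannot have three joints, so a step without a cycle is one new agent with two edges to old agents. Conversely, such an ordering gives a maximal chain of these steps.

(ii) The rigidity matroid of such a graph has one component \cite{jj}, so $G^+$ has one body. A $6$-connected graph remains rigid after deleting any edge \cite{ly}.
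\end{proof}

The hypothesis in (ii) characterizes generic global rigidity in the plane for $n\ge4$ \cite{connelly,jj}.

\textbf{The scope of the results}: For a pair that is not arboreal, Theorem~\ref{thm:1} gives false agreements on an open set of layouts, not necessarily on all of them. The negative part of Theorem~\ref{thm:2} concerns convergence from every initial state, and it does not apply to schemes that exchange estimates, such as \cite{trinh20,li}. The law \eqref{eq:law} establishes solvability, but we give no useful bound on the time it needs to reach $\mc{U}$.

\section{EXAMPLES}\label{sec:4}
The following examples can be checked by hand. In each, $L=\{1,2\}$.

First, let the followers $3,4,5,6$ form a complete graph, and add the edges $13$, $14$ and $25$. No follower has two leaders as neighbors, so there is no two-parent ordering. The graph with the edge $12$ added has a vertex of degree two, so it is not globally rigid. The chain has one step, in which the body $\{3,4,5,6\}$ is joined to three leaves. Hence the pair is arboreal. Geometrically, the followers' lines have a common point. The three extra edges confine it to three planes, which meet only at $\m{p}^*$.

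Second, join each of $1,3,5$ to each of $2,4,6$. This graph is rigid, but its only step contains the cycle through $3,4,5,6$. A false agreement is given by $\m{p}^*=\m{0}$ and the following data.
\[
\begin{array}{c|c|c}
i&\m{p}_i&\text{direction of }\m{b}_i\\\hline
1&(0,-1,0)&(0,1,0)\\
3&(1,-1,-1)&(0,1,1)\\
5&(2,-2,-4)&(0,1,2)\\
2&(-2,0,0)&(1,0,0)\\
4&(-3,1,-3)&(1,0,1)\\
6&(-1,2,-2)&(1,0,2)
\end{array}
\]
The rays lie on the two rulings of the surface $z=xy$. Neighboring rays meet at the nine points $(a,c,ac)$ with $a,c\in\{0,1,2\}$, and only the leaders point at the target.

The last example shows that Lemma~\ref{lem:suff} needs unobstructed headings. Take followers $3,4$, and six further followers adjacent to both of them. Join three of the six to leader $1$ and the other three to leader $2$. These $18$ edges form a circuit on the ten agents, so $G^+$ has one body and the pair is arboreal. Let agents $3$ and $4$ point at each other. Each of the six can then choose a line that meets both the line $\ell_3=\ell_4$ and the line of its leader. All $e_{ij}$ vanish, although $\ell_3$ misses the target.

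\section{CONCLUSIONS}\label{sec:5}
For generic layouts in three dimensions, with at least two leaders and unobstructed headings, pairwise intersection of neighboring rays forces a pointing consensus exactly on the arboreal graphs. The same graphs are the ones on which a quiescent memoryless law can converge from all initial headings in the steering ranges. Circuits of the rigidity matroid create groups of concurrent lines, and trees of such groups pass the target on. A cycle within a step produces false agreements.

We have not characterized the graphs for fewer than two leaders, for directed sensing, or when heading lines may pass through other agents. It would also be useful to have a deterministic law with a guaranteed convergence time on every arboreal graph.

\end{document}
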